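# The Smallest Critical Overlap in a Family of Simple Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of a glass is partly randomized. How much overlap must remain for *some* dynamics to bring it back? We find this optimal critical overlap $q^*$ in closed form for spherical models with no field and finitely many interaction degrees, the largest being $P\ge3$. The formula applies to stationary points that are typical in the annealed count. Above $q^*$ an explicit iteration restores the state to any fixed accuracy in a bounded number of steps. Below $q^*$ every procedure that evaluates the gradient at most $cN^{1/P}$ times fails. A sum rule shows that $q^*>0$ whenever the annealed complexity is nonnegative. In the $2+3$ family with two-spin weight $x<1$, the results also hold for the ground state of a typical sample, with $q^*\simeq0.219\,(1-x)^2$ as $x\to1$. On these time scales its basin is exponentially small at every fixed $x<1$. Near $x=1$ the basin can nevertheless be made exponentially larger than the reciprocal of the mean number of minima.

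## I. Introduction

Counting the metastable states of a glass does not tell us how hard any one of them is to reach. A more direct test is to damage a state at random and see whether the system repairs it. Chandra and Ioffe [1] applied this test to a mixture of two-spin and three-spin spherical models. They measured the smallest overlap $q^*$ from which Langevin dynamics returns to a state, and used it to estimate the volume of the basin. From numerical solutions of the mean-field equations they concluded that the ground state acquires a large basin, with $q^*=0$, once the two-spin weight $x$ exceeds $x_c\approx1/2$.

The critical overlap depends on the dynamics as well as on the state. Here we minimize it over all procedures that explore the landscape through its gradient. The resulting number is a property of the state, and it bounds from below the critical overlap of relaxational dynamics. It can be computed exactly.

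We consider the Hamiltonians

$$H(s)=\sum_p w_pH_p(s),\qquad H_p(s)=\frac1p\langle J_p,s^{\otimes p}\rangle,\qquad s\in\mathbb R^N,\quad |s|=1. \tag{1}$$

The $J_p$ are independent, and each is $\sqrt{p/N}$ times a standard Gaussian vector in the Euclidean space of symmetric $p$-tensors. The sum runs over finitely many degrees $p\ge2$, with $w_p>0$, $\sum w_p^2=1$ and largest degree $P\ge3$. Up to an overall factor, the family of Ref. [1] is $w_2^2=x$, $w_3^2=1-x$.

Earlier work on this test fixed the dynamics. Barrat and Franz [2] studied it numerically in the three-spin model. Dembo and Subag [3] derived the mean-field equations rigorously for Langevin dynamics started near a stationary point. The arrangement of neighboring stationary points has also been computed [4]. The hardness theorems of Huang and Sellke [5] concern searches that start with no information about the target, and they supply no bound on $q^*$ uniform in the running time.

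The closest results come from inference. Message passing with side information has been analyzed for a signal added to an *independent* random tensor [6]. In matrix and regression problems it is known to be optimal among first-order methods with a bounded number of steps [7]. We borrow the orthogonalization idea of Ref. [7] and the Gaussian conditioning method of Ref. [8]. Our problem differs because the target is selected by the disorder itself, through $N-1$ stationarity conditions. These conditions carry information, and the usual scalar recursion is replaced by one for a $2\times2$ matrix.

We find that one rational function $\Gamma$ on $[0,1]$ controls the problem. Its maximum is $q^{*2}/(1-q^{*2})$, and its integral is at least twice the complexity. For the ground state of the $2+3$ model this gives $q^*>0$ for all $x<1$. In the order of limits used in Ref. [1], with $N\to\infty$ before the time, the critical point is therefore $x_c=1$.

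Section II defines the problem and gives the recursion. Section III presents the results, and Section IV discusses their scope. The appendices complete the proofs.

## II. The Approach

By a *state* we mean a stationary point $y$ of $H$ on the sphere. Its *type* is the vector $\lambda$ with entries $\lambda_p=pH_p(y)$. We put

$$F(u)=\sum_pw_p^2u^{p-1},\qquad G(u)=\sum_pw_p\lambda_pu^{p-1},\qquad K(u)=\sum_p\lambda_p^2u^{p-1}. \tag{2}$$

The energy of the state is $\sum w_p\lambda_p/p$ and its Lagrange multiplier is $G(1)$. In the $2+3$ family these two numbers determine the type.

Let $\mathcal N(B)$ be the number of states with type in a set $B$ of positive measure. A *typical state* is one drawn from the annealed law

$$\mathbb P_B(\,\cdot\,)=\frac1{\mathbb E\mathcal N(B)}\,\mathbb E\sum_{y:\ \lambda(y)\in B}\mathbf 1\{(H,y)\in\cdot\,\}. \tag{3}$$

We compute with a simpler law $\mathbb P_\lambda$, under which $y$ is uniform and $H$ is conditioned to have a stationary point of type $\lambda$ at $y$. Under $\mathbb P_\lambda$ the spherical Hessian is $\mathcal H=\sqrt{F'(1)}\,A-G(1)$, where $A$ is a GOE matrix with limiting spectrum $[-2,2]$. The Kac–Rice formula [9] states that, for $\varphi\ge0$,

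$$\mathbb E\sum_{y:\ \lambda(y)\in B}\varphi(H,y)=c_N\int_Be^{-N\sum\lambda_p^2/2p}\;\mathbb E_\lambda\big[|\det\mathcal H|\,\varphi\big]\,d\lambda,\qquad c_N=e^{N/2+o(N)}.$$

We use the standard estimate $\mathbb E|\det(A-t)|^k=e^{kN\Omega(t)+o(N)}$ for $k=1,2$, locally uniformly in $t$ [9,10]. Here

$$\Omega(t)=\begin{cases}t^2/4-1/2,&|t|\le2,\\ \ln\theta+1/(2\theta^2),&|t|=\theta+1/\theta,\ \theta\ge1.\end{cases}$$

For bounded open $B$ this gives $N^{-1}\ln\mathbb E\mathcal N(B)\to\sup_B\Theta$, with the annealed complexity

$$\Theta(\lambda)=\frac12+\frac12\ln F'(1)-\sum_p\frac{\lambda_p^2}{2p}+\Omega\Big(\frac{G(1)}{\sqrt{F'(1)}}\Big). \tag{4}$$

For $B$ inside a fixed bounded set and any event $\mathcal E$, the Cauchy–Schwarz inequality gives

$$\mathbb P_B(\mathcal E)\le e^{o(N)}\sup_{\lambda\in B}\mathbb P_\lambda(\mathcal E)^{1/2}. \tag{5}$$

A *kick of overlap $q$* replaces $y$ by a uniformly random unit vector $s_0$ with $\langle s_0,y\rangle=q$. We write $\gamma=q^2/(1-q^2)$.

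A *local dynamics with $\tau$ steps* receives $s_0$ and chooses points $z_1,\dots,z_\tau\in\mathbb R^N$ in succession. At each point it is told all the gradients $\nabla H_p(z_t)$. It then outputs a unit vector $\hat s$. Every choice may be an arbitrary measurable function of $s_0$, the earlier answers and private randomness. In particular, the dynamics may be designed for given $\lambda$ and $q$. Probabilities below include the kick and the private randomness.

This class contains gradient descent, message passing, and discretized Langevin dynamics with any temperature schedule. Over a bounded time the discretization approximates the continuous dynamics uniformly in $N$, since with overwhelming probability the derivatives of $H$ have bounded operator norms on bounded sets [11].

The idea is to follow the linear span of everything the dynamics has seen. Only two vectors in this span matter. One is the projection $m$ of $y$. The other, $h$, records what the stationarity of $y$ implies about the observed gradients. Let

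$$Q=\begin{pmatrix}u&r\\ r&d\end{pmatrix}$$

be the Gram matrix of $(m,h)$, so that $\sqrt u$ is the best overlap available in the span. Write $z^k$ for $z^{\otimes k}$ and $\odot$ for the symmetrized tensor product, and define collections $L=(L_p)$ and $M=(M_p)$ by

$$L_p=\lambda_pm^{p-1}-(p-1)w_p\,m^{p-2}\odot h,\qquad M_p=w_pm^{p-1}. \tag{6}$$

The Gram matrix $C=C_\gamma(Q)$ of $(\sqrt\gamma,L)$ and $(0,M)$ has entries

$$C_{11}=\gamma+K-2G'r+F'd+F''r^2,\qquad C_{12}=G-F'r,\qquad C_{22}=F, \tag{7}$$

with all functions evaluated at $u$. We shall see that evaluating the gradients everywhere on the current span replaces $Q$ by

$$\Psi_\gamma(Q)=C\,(1+I_\pm C)^{-1},\qquad I_\pm=\mathrm{diag}(1,-1). \tag{8}$$

The precise statement, proved in Appendix II, is as follows. Matrices are ordered as quadratic forms.

**Proposition.** *Fix $\lambda$ and $0<q<1$.*

*(A) Suppose that $\bar Q\succeq0$, $\bar Q_{11}<1$ and $\Psi_\gamma(\bar Q)\prec\bar Q$. There is $c>0$ with the following property for large $N$. If $|\lambda'-\lambda|\le c$ and the kick has overlap $|q'|\le q$, then every local dynamics with at most $cN^{1/P}$ steps satisfies $\langle\hat s,y\rangle^2\le\bar Q_{11}$ with $\mathbb P_{\lambda'}$-probability at least $1-e^{-cN}$.*

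*(B) Let $Q_0=0$ and $Q_{k+1}=\Psi_\gamma(Q_k)$. For every $k\ge1$ and $\delta>0$ there are $c>0$ and a deterministic local dynamics with $O(k)$ steps with the following property for large $N$. If $|\lambda'-\lambda|\le c$ and $|q'-q|\le c$, then $\langle\hat s,y\rangle\ge\sqrt{(Q_k)_{11}}-\delta$ with $\mathbb P_{\lambda'}$-probability at least $1-e^{-cN}$.*

## III. Results

The fixed points of (8) can be found explicitly. Let $\sigma(u)=(1-F(u))/(1-u)$. This is a polynomial of degree $P-2$ with nonnegative coefficients and $\sigma(0)=1$. Define

$$2S(u)=\ln\sigma(u)+F(u)-u+\frac{G(u)^2}{\sigma(u)+F'(u)}-\sum_p\frac{\lambda_p^2u^p}p,\qquad \Gamma(u)=2S'(u). \tag{9}$$

Then $\Gamma$ is smooth on $[0,1]$ and $\Gamma(0)=0$. The following facts are proved in Appendix I.

**Lemma 1.** *(a) The map $\Psi_\gamma$ preserves the set $\{Q\succeq0,\ u<1\}$. On this set it is continuous and nondecreasing in $Q$ and in $\gamma\ge0$.*

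*(b) If $0<u<1$ and $\Gamma(u)>\gamma>0$, there is $\bar Q\succ0$ with $\bar Q_{11}=u$ and $\Psi_\gamma(\bar Q)\prec\bar Q$.*

*(c) If $\gamma>0$, then $(Q_k)_{11}$ increases either to $1$ or to a root of $\Gamma(u)=\gamma$ in $(0,1)$.*

With the convention $\inf\emptyset=1$, put

$$u_-=\inf\{u\in(0,1):\Gamma(u)\ge\gamma\},\qquad u_+=\inf\{u\in(0,1):\Gamma(u)>\gamma\}.$$

Since $\Gamma$ is rational, $u_-=u_+$ for all but finitely many $q$.

**Theorem 1.** *Fix a model (1), a type $\lambda$, an overlap $0<q<1$ and $\delta>0$. There is $c>0$ such that the following holds for large $N$ and every set $B$ of positive measure within distance $c$ of $\lambda$.*

*(i) After a kick of overlap $|q'|\le q$, every local dynamics with at most $cN^{1/P}$ steps satisfies*
$$\mathbb P_B\big(\langle\hat s,y\rangle^2>u_++\delta\big)\le e^{-cN}.$$

*(ii) There is a deterministic local dynamics, with a number of steps independent of $N$, such that after any kick with $|q'-q|\le c$,*
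$$\mathbb P_B\big(\langle\hat s,y\rangle<\sqrt{u_-}-\delta\big)\le e^{-cN}.$$

*In particular, define $q^*$ by*

$$\boxed{\ \frac{q^{*2}}{1-q^{*2}}=\max_{0\le u\le1}\Gamma(u).\ } \tag{10}$$

*For $q>q^*$ we have $u_-=1$, so the state can be restored to any fixed accuracy. For $q<q^*$ we have $u_+<1$, so it cannot be restored in $cN^{1/P}$ steps.*

*Proof.* For (i) we may assume $u_+<1$. Choose $u<\min(1,u_++\delta)$ with $\Gamma(u)>\gamma$, and apply Lemma 1(b), Proposition (A) and (5). For (ii), Lemma 1(c) gives $\lim_k(Q_k)_{11}\ge u_-$. Take $k$ large and apply Proposition (B) and (5). ∎

No stability assumption is made here. Since $\Gamma$ is bounded, $q^*<1$ even for marginal minima and for saddles of extensive index.

The same function also counts the states. The identity resembles the area theorems of coding theory [12].

**Theorem 2.** *For every model (1) and every type,*

$$\int_0^1\Gamma(u)\,du\ \ge\ 2\Theta(\lambda), \tag{11}$$

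*with equality exactly when $|G(1)|\le2\sqrt{F'(1)}$. Moreover $q^{*2}/(1-q^{*2})>2\Theta(\lambda)$. Hence $q^*>0$ whenever $\Theta(\lambda)\ge0$.*

*Proof.* We have $S(0)=0$ and $\sigma(1)=F'(1)$. With $t=G(1)/\sqrt{F'(1)}$, comparison of (4) and (9) gives

$$S(1)-\Theta=t^2/4-1/2-\Omega(t).$$

This vanishes for $|t|\le2$. Otherwise it equals $(\theta^2-\theta^{-2})/4-\ln\theta>0$, which proves (11).

Next, $\Gamma$ is the sum of $\sigma'/\sigma$ and the derivative of a rational function. It therefore has a nonzero residue at each complex zero of $\sigma$, and such a zero exists because $P\ge3$. So $\Gamma$ is not constant, and its maximum exceeds its mean. ∎

We now turn to the family of Ref. [1]. With $\varepsilon=1-x$ we have $\sigma=1+\varepsilon u$, and (9) becomes

$$2S=\ln(1+\varepsilon u)-\varepsilon u(1-u)-\frac{u^2}{1+x+3\varepsilon u}\Big[\frac{\varepsilon\lambda_2^2}2+\frac{\varepsilon u\lambda_3^2}3+\frac u6\big(3\sqrt\varepsilon\,\lambda_2-2\sqrt x\,\lambda_3\big)^2\Big]. \tag{12}$$

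For the pure three-spin model we set $x=\lambda_2=0$ and obtain

$$\Gamma(u)=u(1+2u)\Big[\frac1{1+u}-\frac{\lambda_3^2\,u}{(1+3u)^2}\Big].$$

At the threshold energy $\lambda_3^2=8$, and (10) gives $q^*\approx0.236$. Chandra and Ioffe measured $0.25<q^*<0.30$ for Langevin dynamics. Their states were prepared by a quench at nonzero temperature, so the comparison is only indicative.

For the ground state the annealed law can be removed. The proof is in Appendix III.

**Theorem 3.** *Fix $0\le x<1$, and let $y_0$ be the ground state of a sample of the $2+3$ model drawn from the original Gaussian law. Let $q^*(x)$ be given by (10) for the type*

$$\lambda_p=-w_p\frac{p+\zeta}{\sqrt{1+\zeta}},\qquad\text{where }\zeta>0\text{ solves}\quad\int_0^1\frac{1-t}{1+\zeta t}\,dt=\frac{2+x}6. \tag{13}$$

*Then $q^*(x)>0$, and as $x\to1$,*

$$q^*(x)=\frac{(1-x)^2}{\sqrt{12\sqrt3}}\,\big(1+O(1-x)\big). \tag{14}$$

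*(i) Let $0<q<q^*(x)$. There is $c>0$ such that the following holds for each local dynamics with at most $cN^{1/3}$ steps. After a kick of overlap $q$, we have $\langle\hat s,y_0\rangle\le1-c$ with probability tending to one. Also, with probability tending to one over the sample, a uniformly random start leads to $\langle\hat s,y_0\rangle>1-c$ with probability at most $e^{-cN}$.*

*(ii) Let $q^*(x)<q<1$. There is a deterministic dynamics, consisting of a bounded number of steps followed by gradient descent, that converges geometrically to $y_0$ after a kick of overlap $q$, with probability tending to one. With probability tending to one, the basin of $y_0$ under this dynamics has relative volume at least $(1-q^2)^{N/2}e^{-o(N)}$.*

By part (ii), the exact ground state can be found with $e^{N(\nu+\delta)}$ random starts for any $\delta>0$, where $\nu=-\frac12\ln(1-q^*(x)^2)$. The mean number of minima is $e^{N\Sigma+o(N)}$, with $\Sigma=\frac12\ln(2-x)-\frac{1-x}{3-x}$ [9]. Since $\Sigma\simeq(1-x)^3/24$,

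$$\frac\nu\Sigma\simeq\frac{1-x}{\sqrt3}\qquad(x\to1). \tag{15}$$

Numerical evaluation of the formulas gives the following values.

| $x$ | $q^*(x)$ | $\nu$ | $\Sigma$ |
|---|---|---|---|
| $0$ | 0.228 | 0.027 | 0.013 |
| $1/3$ | 0.099 | 0.0049 | 0.0054 |
| $0.6$ | 0.035 | 0.0006 | 0.0016 |

## IV. Discussion

The results support one part of the picture proposed by Chandra and Ioffe and exclude another. By (15), near $x=1$ the optimal state can be found in a time that is a small power of the mean number of minima. On the other hand, its critical overlap does not vanish at any $x<1$, for any local dynamics on the time scales of the mean-field equations.

Two features of the exact solution may explain the zero observed at $x=0.6$. First, the optimal $q^*$ there is only $0.035$. Second, (10) does vanish for sufficiently deep types. For $0<x<1$, formula (12) gives $\Gamma(u)\le\varepsilon u(2-\lambda_2^2/8)$, so $q^*=0$ once $|\lambda_2|\ge4$. By Theorem 2, every type with $q^*=0$ has negative complexity and is absent from a typical sample. A source term that imposes the initial energy can still create such states. We have not proved that this is what occurred in the numerical solution.

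Our lower bounds stop at $cN^{1/P}$ steps, so they do not cover basins defined by relaxation for an unlimited time. They bound the critical overlap of Langevin dynamics without determining it, and they do not fix the exact exponent of the largest basin volume. Finally, Theorem 1 allows a set of exceptional states whose mean number is an exponentially small fraction of $\mathbb E\mathcal N(B)$. By Markov's inequality it describes most states of a typical sample whenever $\mathcal N(B)\ge e^{-o(N)}\mathbb E\mathcal N(B)$ with high probability. This is known for pure models between the ground-state and threshold energies [13].

## Appendix I

Here we prove Lemma 1.

*(a)* If $Q\preceq Q'$, there is a linear contraction taking a pair $(m',h')$ with Gram matrix $Q'$ to a pair $(m,h)$ with Gram matrix $Q$. Its tensor powers are contractions taking $(L',M')$ to $(L,M)$. Thus $C_\gamma(Q)\succeq0$ is nondecreasing in $Q$ and $\gamma$.

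If $C\succ0$ and $C_{22}<1$, then $C^{-1}+I_\pm\succ0$, and (8) equals $(C^{-1}+I_\pm)^{-1}$. This is positive and nondecreasing in $C$. Singular $C$ follow by continuity. Writing $D=\det(1+I_\pm C)=(1+C_{11})(1-C_{22})+C_{12}^2>0$, we have

$$1-\Psi_{11}=\frac{1-C_{22}}D,\qquad \Psi_{12}=\frac{C_{12}}D,\qquad 1+\Psi_{22}=\frac{1+C_{11}}D. \tag{16}$$

In particular $\Psi_{11}<1$.

*Fixed points.* Let $0<u<1$, and for the moment allow any symmetric $Q$ and real $\gamma$. By (7) and (16), the equation $Q=\Psi_\gamma(Q)$ forces $D=\sigma(u)$, and it is equivalent to

$$r=\frac G{\sigma+F'},\qquad 1+d=\frac{1/\sigma-r^2}{1-u},\qquad 1+C_{11}=\sigma(1+d). \tag{17}$$

The first two equations determine $Q$ from $u$. Since $\sigma-F'=(1-u)\sigma'$, the third reads

$$\gamma=\frac{\sigma'}\sigma+F'-1-K+2G'r-(\sigma'+F'')r^2=\Gamma(u).$$

*(b)* Let $Q$ be given by (17), and let $C=C_{\Gamma(u)}(Q)$. We first show that $\Delta=d-r^2/u$ is positive. The matrix $Q'=Q-\mathrm{diag}(0,\Delta)$ is positive semidefinite, and

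$$C=C_0(Q')+\mathrm{diag}\big(\Gamma(u)+F'\Delta,\ 0\big).$$

Hence $\det C\ge F\,(\Gamma(u)+F'\Delta)$. Also $C=Q(1+I_\pm C)$, so $\det C=\sigma u\Delta$. Therefore

$$(\sigma u-FF')\,\Delta\ge F\,\Gamma(u)>0.$$

Since $\sigma\ge F'$ and $u\ge F$, it follows that $\Delta>0$ and $Q\succ0$.

Now take $\bar Q=Q+\mathrm{diag}(0,\vartheta)$ with $0<F'\vartheta<\Gamma(u)-\gamma$. Then $C_\gamma(\bar Q)$ is obtained from $C$ by strictly lowering its $11$ entry. By the proof of (a) and by (16), $Q-\Psi_\gamma(\bar Q)$ is positive semidefinite with a positive $11$ entry. Adding $\mathrm{diag}(0,\vartheta)$ makes it positive definite.

*(c)* The sequence $Q_k$ increases by (a), and $(Q_1)_{11}=q^2>0$. Suppose that $(Q_k)_{11}\to u<1$. By (16), $1+(Q_k)_{22}\le1/(1-F(u))$. So $Q_k$ converges to a fixed point, and $\Gamma(u)=\gamma$. ∎

## Appendix II

Here we prove the Proposition. We work under the Gaussian conditional law, and until the last two steps we write $\lambda$ for the true type.

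### Reduction to a linear span

Count the output as one more step. We use a standard rotation argument (see, for example, Ref. [14]). The law of $(H,y,s_0)$ is rotation invariant. We may therefore rotate this triple by an independent Haar matrix $O$, run the dynamics, and rotate its points and answers back.

Let $U$ be the span of $s_0$ and of all the points and answers so far, after rotating back. The history depends on $O$ only through its restriction to $U$. Conditionally, $O$ is a Haar isometry on $U^\perp$. The component of the next point orthogonal to $U$ thus has a uniformly random direction. We generate that direction by projecting a fresh vector $n_t\sim N(0,I/N)$ onto $U^\perp$. The extension of $O$ to the new answers is generated with further independent randomness.

We may consequently fix $y$ and assume that each $z_t$ lies in the span of $n_0,\dots,n_\tau$ and the earlier points and answers, where $n_0$ is a multiple of $s_0$. Write

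$$n_j=g_j+\rho_jy,\qquad \rho_0=\frac{q'\,|g_0|}{\sqrt{1-q'^2}},$$

where the $g_j$ are independent Gaussian vectors in $y^\perp$ with covariance $I/N$.

Fix a small $\eta>0$, and let $\tau\le cN^{1/P}$ with $c$ small depending on $\eta$. With probability $1-e^{-cN}$ we have $\big||g_0|-1\big|\le\eta$ and $\sum_{j\ge1}\rho_j^2\le\eta$. Then $|\rho|^2=q'^2/(1-q'^2)+O(\eta)$.

For a subspace $V$, let $\mathcal T(V)=\bigoplus_p\mathrm{Sym}^{p-1}(V)$. For $\phi\in\mathcal T(V)$, let $J[\phi]=\sum_pJ_p[\phi_p]\in\mathbb R^N$, where brackets denote contraction. Thus $\nabla H_p(z)=J_p[z^{p-1}]$. The vector $Y=(w_py^{p-1})_p$ has unit length, and stationarity says that $J[Y]$ is parallel to $y$. Put

$$V_t=\mathrm{span}(z_1,\dots,z_t),\qquad W_t=V_t+\mathbb Ry,\qquad U_t=\mathrm{span}(n_0,\dots,n_\tau)+V_t+J[\mathcal T(V_t)].$$

Then $V_0=0$ and $V_{t+1}\subset U_t$.

### The Gaussian structure

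**Lemma 2.** *There is a random linear map $\iota:\mathcal T(W_\tau)\to y^\perp$ with the following properties, the last two holding with probability at least $1-e^{-cN}$.*

*(a) $\iota Y=0$, and $J[\phi]-\iota\phi\in W_t$ for every $t$ and every $\phi\in\mathcal T(W_t)$.*

*(b) For $v=(\alpha,\phi)\in\mathbb R^{\tau+1}\oplus\mathcal T(W_\tau)$, let $Xv=\sum\alpha_jg_j+\iota\phi$ and $f(v)=\langle Y,\phi\rangle$. The bilinear form*
$$\langle Xv,Xv'\rangle-\langle v,v'\rangle+f(v)f(v')$$
*has Hilbert–Schmidt norm at most $\eta$ whenever $v$ is restricted to a subspace of dimension at most $\tau$. In particular its operator norm is at most $\eta$.*

*(c) There are $R_p\in\mathrm{Sym}^p(W_\tau)$ with $|R_p|\le\eta$ such that, for all $z\in W_\tau$,*
$$\langle J_p,z^p\rangle=\lambda_p\langle y,z\rangle^p+p\,\langle z,\iota z^{p-1}\rangle+\langle R_p,z^p\rangle.$$

*Proof.* Apply the Gram–Schmidt procedure to $y,z_1,z_2,\dots$ to obtain $e_0=y,e_1,e_2,\dots$. We write the proof as if each step gave a new direction. Steps that do not are skipped, and the list is completed at the end with arbitrary directions.

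The normalized monomials $e_I$ form an orthonormal basis of $\mathcal T(W_\tau)$. Call the largest index in $I$ its *level*. On level $0$, let $\iota\phi$ be the projection of $J[\phi]$ onto $y^\perp$. On level $j\ge1$, let $\iota e_I$ be the projection of $J[e_I]$ onto $W_j^\perp$, plus an independent Gaussian vector $\omega_I\in\mathrm{span}(e_1,\dots,e_j)$ with covariance $I/N$. This gives (a).

The conditioning concerns only the vectors $J_p[y^{p-1}]$. It fixes their components along $y$ and sets $\iota Y=0$. An orthonormal basis of $\mathcal T(W_0)\cap Y^\perp$ is still mapped to independent Gaussian vectors in $y^\perp$ with covariance $I/N$.

Now reveal $J$ on $\mathcal T(W_0),\mathcal T(W_1),\dots$ in turn. The vector $e_j$ is known before stage $j$. At that point, the components of $J_p$ with at least two indices outside $W_{j-1}$ still have their original Gaussian law. Stage $j$ reveals two independent groups of them:

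1. The components along $e_I\odot e$, with $I$ of level $j$ and $e\perp W_j$. For a unit vector $e$ we have $|e_I\odot e|^2=1/p$, so $\langle J_p[e_I],e\rangle$ has variance $1/N$.
2. The components with all indices at most $j$ and the index $j$ repeated.

Hence the vectors $\iota e_I$ of positive level are independent of each other and of level $0$, with covariance $I/N$ on $y^\perp$.

On the complement of $(0,Y)$, the map $X$ is thus an $(N-1)\times k$ matrix of independent $N(0,1/N)$ entries, with $k=O(\tau^{P-1})$. Let $\chi(X)$ be the Euclidean norm of the $\tau$ largest deviations of its singular values from $1$. The usual bounds on extreme singular values give $\mathbb E\chi=O(\sqrt{\tau k/N})=O(\sqrt{\tau^P/N})$. By Mirsky's inequality, $\chi$ is $1$-Lipschitz in the Hilbert–Schmidt norm. Gaussian concentration gives $\chi\le\eta/3$ with probability $1-e^{-cN}$. Then $\|(X^{\mathsf T}X-1)\Pi\|_{\rm HS}\le\eta$ for every projection $\Pi$ of rank at most $\tau$ on this complement. This proves (b).

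Define $R_p$ by the identity in (c). Its polarized form is

$$R_p(e_{i_1},\dots,e_{i_p})=J_p(e_{i_1},\dots,e_{i_p})-\lambda_p\prod_l\langle y,e_{i_l}\rangle-\sum_l\Big\langle e_{i_l},\ \iota\bigodot_{l'\ne l}e_{i_{l'}}\Big\rangle.$$

Let $j$ be the largest index. There are three cases.

- If $j=0$, the entry vanishes.
- If $j\ge1$ occurs once, the term with $i_l=j$ cancels the entry of $J_p$. The other terms involve only coordinates of the $\omega_I$.
- If $j\ge1$ is repeated, the entry of $J_p$ belongs to group 2. All the other terms involve only coordinates of the $\omega_I$.

So $|R_p|^2$ is at most a constant times the sum of the squares of $O(\tau^P)$ independent $N(0,1/N)$ variables. A chi-square tail bound proves (c). ∎

The rest of the argument is deterministic, on the event just constructed.

### One step of the recursion

Suppose that $u=|\mathrm{proj}_{V_t}y|^2$ is bounded away from $1$. By Lemma 2(a), for $\phi\in\mathcal T(V_t)$ there is a unique number $\ell(\phi)$ such that

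$$J[\phi]-\iota\phi-\ell(\phi)\,y\in V_t.$$

By uniqueness, this definition agrees with those made at earlier times. On $\mathcal D_t=\mathbb R^{\tau+1}\oplus\mathcal T(V_t)$, put

$$a(v)=\langle\rho,\alpha\rangle+\ell(\phi),\qquad Zv=Xv+a(v)\,y.$$

Then $U_t=Z\mathcal D_t+V_t$. By induction $V_t\subset U_{t-1}=Z\mathcal D_{t-1}$, so in fact $U_t=Z\mathcal D_t$ exactly. Lemma 2(b) gives

$$|Zv|^2=|v|^2+a(v)^2-f(v)^2+O(\eta)|v|^2,\qquad f(v)^2\le F(u)\,|v|^2. \tag{18}$$

Since $F(u)<1$, the map $Z$ has a bounded inverse for small $\eta$.

We can therefore regard $a$, $f$ and the tensor coordinate of $Z^{-1}z$ as linear functions of $z\in U_t$. We denote the tensor coordinate by $\psi(z)$. Note that $a(z)=\langle y,z\rangle$. For a subspace $V\subset U_t$, let $m,h\in V$ be the vectors representing $a$ and $f$ on $V$, and let $Q(V)$ be their Gram matrix. Then $m$ is the projection of $y$, and $Q(V)$ increases with $V$.

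**Lemma 3.** *Fix $\bar Q\succeq0$ with $\bar Q_{11}<1$. If $\eta$ is small and $Q(V_t)\preceq\bar Q$, then*

$$Q(U_t)=\Psi_{|\rho|^2}\big(Q(V_t)\big)+O(\eta).$$

*The constant depends only on the model, on $\bar Q$, and on bounds for $\lambda$ and $|\rho|$. It does not depend on $t$, $\tau$ or $N$.*

*Proof.* Differentiate the identity in Lemma 2(c) at $z\in V_t$ in a direction $e\in W_t$:

$$\langle e,\,J_p[z^{p-1}]-\iota z^{p-1}\rangle=\lambda_pa(z)^{p-1}\langle y,e\rangle+(p-1)\langle z,\iota(z^{p-2}\odot e)\rangle+\langle R_p,z^{p-1}\otimes e\rangle.$$

By Lemma 2(b), we may replace $\langle z,\iota\phi\rangle$ by $\langle\psi(z),\phi\rangle-f(z)\langle Y,\phi\rangle$. Since $\dim V_t\le\tau$ and $Z^{-1}$ is bounded, the error is a multilinear form in $(z,\dots,z,e)$ with Hilbert–Schmidt norm $O(\eta)$. Using Lemma 2(a), we obtain

$$J_p[z^{p-1}]-\iota z^{p-1}=\mathcal O(z^{p-1})+\big[\lambda_pa(z)^{p-1}-(p-1)w_pa(z)^{p-2}f(z)\big]y+E_p[z^{p-1}]. \tag{19}$$

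Here $E_p:\mathrm{Sym}^{p-1}(V_t)\to W_t$ has norm $O(\eta)$. The Onsager term $\mathcal O$ is the linear map on $\mathcal T(V_t)$ defined by

$$\mathcal O(z^{p-1})=(p-1)\,\psi_p(z)[z^{p-2}]. \tag{20}$$

The Onsager term lies in $V_t$, so it does not contribute to $\ell$. Taking the coefficient of $y$ in $W_t=V_t\oplus\mathbb Ry$ is a functional of norm $(1-u)^{-1/2}$. Let $L$ and $M$ be given by (6) for the vectors $m,h$ of $V_t$. Then, for all $\phi\in\mathcal T(V_t)$,

$$\ell(\phi)=\langle L,\phi\rangle+O(\eta)|\phi|,\qquad Z(0,\phi)=J[\phi]-\mathcal O(\phi)+O(\eta)|\phi|. \tag{21}$$

In the standard inner product of $\mathcal D_t$, the functional $f$ is represented by $v_f=(0,M)$. The functional $a$ is represented by $v_a=(\rho,L)$, up to $O(\eta)$. The Gram matrix of $v_a,v_f$ is $C=C_{|\rho|^2}(Q(V_t))$.

By (18), the inner product that $Z$ pulls back from $U_t$ is within $O(\eta)$ of the uniformly positive form $1+v_av_a^{\mathsf T}-v_fv_f^{\mathsf T}$. The inverse of this form sends $(v_a,v_f)$ to $(v_a,v_f)(1+I_\pm C)^{-1}$. The representing vectors $m',h'$ of $U_t$ therefore satisfy

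$$Z^{-1}(m',h')=(v_a,v_f)\,(1+I_\pm C)^{-1}+O(\eta). \tag{22}$$

Applying $a$ and $f$ gives $Q(U_t)=C(1+I_\pm C)^{-1}+O(\eta)$. ∎

### Proof of (A)

The strict inequality $\Psi_\gamma(\bar Q)\prec\bar Q$ survives small changes of the type and of $\gamma$, and $|\rho|^2\le\gamma+O(\eta)$. We start from $Q(V_0)=0$. If $Q(V_t)\preceq\bar Q$, then Lemmas 3 and 1(a) give, for small $\eta$,

$$Q(V_{t+1})\preceq Q(U_t)\preceq\Psi_{|\rho|^2}(\bar Q)+O(\eta)\preceq\bar Q.$$

Each step restores the same bound, so the errors do not accumulate. Since $\hat s\in V_\tau$, we conclude that $\langle\hat s,y\rangle^2\le\bar Q_{11}$. ∎

### Proof of (B)

The dynamics is (22) with the errors dropped. It starts from $m_0=h_0=0$, with zero tensor coordinates. Given $m_k$ and $h_k$, it forms $L$ and $M$ by (6), using the nominal type. With $\Xi_k=(1+I_\pm C_\gamma(Q_k))^{-1}$, it sets

$$\begin{aligned}(m_{k+1},h_{k+1})&=\Big(\sqrt{\gamma(1+\gamma)}\,s_0+J[L]-\mathcal O(L),\ \ J[M]-\mathcal O(M)\Big)\,\Xi_k,\\ \big(\psi(m_{k+1}),\psi(h_{k+1})\big)&=(L,M)\,\Xi_k.\end{aligned} \tag{23}$$

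The second line specifies the tensors that are stored. By (20) and polarization, they suffice to compute the next Onsager terms. The vectors $J[L]$ and $J[M]$ are obtained from a bounded number of gradient evaluations, by interpolation along the line $m_k+th_k$. The output is $m_k/|m_k|$.

To analyze (23), keep only the source $n_0$. Consider the spaces $V^{(0)}=0$ and

$$V^{(j+1)}=\mathbb Rn_0+V^{(j)}+J[\mathcal T(V^{(j)})],\qquad j<k.$$

Their dimensions are bounded, and by polarization they are generated by a dynamics with a bounded number of steps. Lemmas 2 and 3 apply to this dynamics.

If the true type and overlap are within $\eta$ of the nominal ones, induction gives $Q(V^{(j)})=Q_j+O(\eta)$, with constants that now depend on $k$. We also have $\rho_0n_0=\sqrt{\gamma(1+\gamma)}\,s_0+O(\eta)$. By (21) and (22), the representing vectors of $V^{(j)}$ and their tensor coordinates obey (23) up to $O(\eta)$.

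The computed vectors $m_j,h_j$ lie in $V^{(j)}$, and $J$ is bounded on $\mathcal T(V^{(j)})$ by (21). By induction, $m_k$ is within $O(\eta)$ of the projection of $y$ onto $V^{(k)}$. The output overlap is therefore $\sqrt{(Q_k)_{11}}+O(\eta)$. ∎

## Appendix III

Here we prove Theorem 3.

### The type of the ground state

We use Theorems 1 and 2 of Chen and Sen [15]. For arbitrary weights $w_p$, they state that $\max(-H)$ converges almost surely to

$$\min_\varphi\ \frac12\int_0^1\Big(F'\varphi+\frac1\varphi\Big)\,dt,$$

where the minimum is over positive, continuous, nonincreasing, concave $\varphi$ on $[0,1]$. A strictly decreasing linear $\varphi$ is the minimizer if the function $g(t)=F(t)-\int_0^t\varphi^{-2}$ satisfies $g(1)=0$ and $\int_t^1g\ge0$ for all $t$, with equality at $t=0$.

Take $\varphi(t)=(1+\zeta(1-t))/\sqrt{1+\zeta}$. Then

$$g(t)=F(t)-\frac t{1+\zeta(1-t)}=\frac{t(1-t)\,[\zeta-\varepsilon-\varepsilon\zeta(1-t)]}{1+\zeta(1-t)}.$$

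The equation in (13) has a unique positive root, and it says that $\int_0^1g=0$. The bracket increases with $t$, so it changes sign once, from negative to positive. This verifies the criterion and shows that $\zeta>\varepsilon$.

The quantity $\max(-H)$ is convex in the weights, with subgradient $(-H_p(y_0))_p$. Its limit is convex and is touched from above by the smooth function obtained by freezing $\varphi$. The limit is thus differentiable, and the subgradients converge:

$$-H_p(y_0)\to w_p\int_0^1(p-1)t^{p-2}\varphi(t)\,dt=w_p\,\frac{1+\zeta/p}{\sqrt{1+\zeta}}.$$

So the type of $y_0$ converges to (13).

The annealed complexity is known to vanish at ground states of this kind [9,16]. We check this directly. We have $F'(1)=1+\varepsilon$ and

$$-\frac{G(1)}{\sqrt{F'(1)}}=\theta+\frac1\theta,\qquad\theta^2=\frac{1+\zeta}{1+\varepsilon}>1. \tag{24}$$

The equation for $\zeta$ can be written as $\zeta^2\sum w_p^2/p=(1+\zeta)\ln(1+\zeta)-\zeta$. It gives

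$$\sum_p\frac{\lambda_p^2}p=1+\frac{1+\varepsilon}{1+\zeta}+\ln(1+\zeta).$$

Substitution in (4) yields $\Theta=0$. Theorem 2 now shows that $q^*(x)>0$.

### From typical states to the ground state

Let $\mathcal E$ be an event with $\mathbb P_B(\mathcal E)\le e^{-cN}$ for all sufficiently small balls $B$ around (13). Choose such a ball with $\sup_B\Theta<c/2$. By (3), for large $N$,

$$\mathbb P\big(\lambda(y_0)\in B\text{ and }\mathcal E\text{ occurs at }y_0\big)\le\mathbb E\mathcal N(B)\;\mathbb P_B(\mathcal E)\le e^{-cN/2}. \tag{25}$$

Also $\mathbb P(\lambda(y_0)\in B)\to1$. The first claim of (i) now follows from Theorem 1(i).

For the second claim, a uniform start has an overlap $q'$ with $y_0$ that is independent of the sample. Given $q'$, the start is a kick of overlap $q'$. The event $|q'|>q$ has probability at most $2e^{-Nq^2/2}$, and (25) holds uniformly for $|q'|\le q$. Markov's inequality gives the claim after $c$ is decreased.

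For (ii), the multiplier in (24) lies strictly outside the limiting spectrum. The extreme eigenvalues of a GOE matrix leave a fixed neighborhood of $[-2,2]$ with exponentially small probability. By (5) and (25), the Hessian at $y_0$ is bounded below by a positive constant with probability tending to one. The first three derivatives of $H$ are bounded in operator norm on the unit ball with probability tending to one [11]. Hence spherical gradient descent with a small fixed step converges geometrically to $y_0$ from a neighborhood whose radius does not depend on $N$.

Theorem 1(ii) and (25) bring the system into this neighborhood, uniformly for $|q'-q|\le c$. The cap $\{\langle s,y_0\rangle\ge q\}$ has relative volume $(1-q^2)^{N/2}e^{o(N)}$, and almost all of it has overlap in $[q,q+c]$. With probability tending to one, at least half of the cap therefore lies in the basin.

### The limit $x\to1$

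Put $\kappa=\zeta/(1+\zeta)$ and $b=\zeta\kappa$. Substituting (13) in (12) gives

$$2S=\ln(1+\varepsilon u)-\varepsilon u+\frac{\varepsilon u^2}{2-\varepsilon+3\varepsilon u}\Big[\varepsilon-\frac{xb}2+u\Big(\varepsilon\kappa-\frac{(1+\varepsilon)b}6\Big)\Big].$$

Equation (13) gives $\zeta=\varepsilon+\varepsilon^2/2+O(\varepsilon^3)$. Hence $\kappa=\varepsilon-\varepsilon^2/2+O(\varepsilon^3)$ and $b=\varepsilon^2+O(\varepsilon^4)$. The last term in $2S$ is then

$$\frac{\varepsilon^2u^2}2\Big[1-\frac23\varepsilon u+\varepsilon^2\Big(\frac12-u+u^2\Big)\Big]+O(\varepsilon^5).$$

The orders $\varepsilon^2$ and $\varepsilon^3$ cancel against the logarithm. Since all the expansions are analytic, we obtain, uniformly on $[0,1]$,

$$2S=\frac{\varepsilon^4}4u^2(1-u)^2+O(\varepsilon^5),\qquad\Gamma=\frac{\varepsilon^4}2u(1-u)(1-2u)+O(\varepsilon^5).$$

The maximum of $u(1-u)(1-2u)$ on $[0,1]$ is $1/(6\sqrt3)$. Together with (10), this proves (14). ∎
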